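# On the Bilinear Size of Translation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which translation models for knowledge base completion are bilinear models in disguise. TransE can be used with any norm, and Wang, Gemulla and Li showed that its Euclidean version of size $r$ is subsumed by RESCAL of size $2r+1$. We determine, for every norm, the smallest bilinear size that preserves all strict comparisons made by TransE, whatever the number of entities. If the unit ball is a polytope, this size is its number of facets. If a power of the norm is a polynomial, it is the least dimension spanned by the derivatives of such a power. For every other norm, no size suffices. The lower bounds hold for all models with a linear output layer. If ties must also be preserved, only the polynomial case remains. Finally, we show that a relation-level ensemble of two Euclidean TransE models need not be subsumed by bilinear models of any fixed size.

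## 1 Introduction

Embedding models complete a knowledge base by scoring candidate triples and ranking them. Bilinear models such as RESCAL (Nickel et al. 2011) score a triple by a bilinear form in the entity embeddings. Translation models such as TransE (Bordes et al. 2013) score it by a distance.

Wang et al. (2018) proposed to compare model classes by the rankings they express. They found that Euclidean TransE can be rewritten as a RESCAL model whose size does not depend on the number of entities or relations. Their proof expands a square, and they leave other norms aside.

In this paper, we ask *which norms make TransE bilinear, and at what size*. The rank of the distance matrix does not settle this, since a bilinear model may replace the distances by any numbers in the same order.

We show that there are only two ways to do so at a fixed size. One expands a polynomial, and the other replaces a maximum by a sum of exponentials. Each gives the exact optimum when it applies. For instance, on $\mathbb R^2$ the optimal size is $3$ for $L_2$, $4$ for $L_1$, $6$ for a hexagonal norm and $7$ for $L_4$. No size suffices for $L_3$ or for the sum of the $L_1$ and $L_2$ norms. Tab. 1 collects the results.

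Our main tool is a rigidity lemma: if monotone functions of the distance to all centers in a small ball lie in one finite-dimensional space and are nondegenerate, then a power of the norm is a polynomial. The lemma assumes no smoothness of the norm or of the functions.

## 2 Multi-Relational Link Prediction

Consider $N\ge2$ entities and $K\ge1$ relations. A model assigns a score $s_k(i,j)$ to subject $i$, relation $k$ and object $j$. Higher scores rank first.

### 2.1 Preliminaries

A model $s'$ *refines* $s$ if, for all $k,i,j,i',j'$,
$$s_k(i,j)>s_k(i',j')\implies s'_k(i,j)>s'_k(i',j').$$
Thus $s'$ ranks as $s$ does, but may break ties. It *refines the rows* of $s$ if the implication holds whenever $i=i'$. This is all that queries $R(i,?)$ require.

Following Wang et al., one class *subsumes* another if each model $s$ of the second has a counterpart $s'$ in the first for which the implication is an equivalence.

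### 2.2 Translation Models and Bilinear Models

**$\nu$-TransE.** Let $\nu$ be a norm on $\mathbb R^r$. The parameters are $a_i,t_k\in\mathbb R^r$, and
$$s_k(i,j)=-\nu(a_i+t_k-a_j).$$

**RESCAL.** A model of size $d$ has parameters $b_i\in\mathbb R^d$ and $R_k\in\mathbb R^{d\times d}$, and $s_k(i,j)=b_i^TR_kb_j$.

**Linear decoders** (Badreddine et al. 2026). A model of size $d$ has arbitrary vectors $q_{ik},b_j\in\mathbb R^d$, and $s_k(i,j)=q_{ik}^Tb_j$. This covers RESCAL, DISTMULT, HolE, ComplEx (at twice its size), and neural encoders followed by a linear layer.

We associate two numbers with a norm.

**Definition 1.** Let $F(\nu)$ be the number of facets of the unit ball if it is a polytope, and $\infty$ otherwise. Equivalently, $F(\nu)$ is the least number of linear forms whose maximum is $\nu$.

For a polynomial $P$, let $\mathcal D(P)$ be the span of its partial derivatives of all orders $\ge1$. Set
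$$H(\nu)=\min\{\dim\mathcal D(\nu^m): m\in\mathbb N^+,\ \nu^m\text{ is a polynomial}\},$$
with $\min\emptyset=\infty$.

If $H(\nu)<\infty$, then $\nu$ is smooth away from $0$. Hence at most one of $F(\nu)$ and $H(\nu)$ is finite when $r\ge2$.

## 3 Subsumption and Expressiveness

**Table 1.** Least RESCAL size that works for all $N$ and $K$, for $r\ge2$. "No" means that no size works.

| Norm | Refinement | Subsumption |
|---|---|---|
| Some power is a polynomial | $H(\nu)$ | $H(\nu)$ or $H(\nu)+1$ |
| e.g. $L_2$ | $r+1$ | $r+1$ or $r+2$ |
| Unit ball is a polytope | $F(\nu)$ | No |
| e.g. $L_1$; $L_\infty$ | $2^r$; $2r$ | No |
| Every other norm | No | No |

**Theorem 1.** *For every norm $\nu$ on $\mathbb R^r$ and every $d\in\mathbb N^+$, the following are equivalent.*

*(a) For all $N$ and $K$, every $\nu$-TransE model is refined by a RESCAL model of size $d$.*

*(b) For all $N$, the rows of every $\nu$-TransE model with $K=1$ and $t_1=0$ are refined by a linear decoder of size $d$.*

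*(c) $d\ge\min\{F(\nu),H(\nu)\}$.*

Clearly (a) implies (b). We first derive (a) from (c) by two explicit constructions, whose embeddings can be padded with zeros. We then derive (c) from (b).

### 3.1 Upper Bounds

**Theorem 2.** *If $F=F(\nu)<\infty$, every $\nu$-TransE model is refined by a RESCAL model of size $F$.*

*Proof.* Write $\nu=\max_{\ell\in\Lambda}\ell$, where $\Lambda=-\Lambda$ is the set of facet forms. Index coordinates by $\Lambda$ and set $b_i=(e^{\lambda\ell(a_i)})_{\ell\in\Lambda}$ for some $\lambda>0$. Let $R_k$ have entry $-e^{\lambda\ell(t_k)}$ at each position $(\ell,-\ell)$, and zeros elsewhere. With $v=a_i+t_k-a_j$,
$$e^{\lambda\nu(v)}\le-b_i^TR_kb_j=\sum_{\ell\in\Lambda}e^{\lambda\ell(v)}\le Fe^{\lambda\nu(v)}.$$
Choose $\lambda$ so that any two distinct distances in the model differ by more than $(\ln F)/\lambda$. ∎

**Theorem 3.** *If $H=H(\nu)<\infty$, RESCAL of size $H+1$ subsumes $\nu$-TransE, and every $\nu$-TransE model is refined by a RESCAL model of size $H$.*

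*Proof.* Let $P=\nu^m$ attain $H$. Let $p=(p_1,\dots,p_H)^T$ be a basis of $\mathcal D(P)$ with $p_1=1$. By Taylor's formula and $P(-v)=P(v)$, the function $P(x+t_k-y)-P(x)-P(y)$ belongs to $\mathcal D(P)$ in each variable separately. It therefore belongs to $\mathcal D(P)\otimes\mathcal D(P)$, so
$$P(x+t_k-y)=P(x)+P(y)+p(x)^TB_k\,p(y)$$
for some matrix $B_k$. Since $p_1=1$, the right side is bilinear in $(p(x),P(x))$ and $(p(y),P(y))$. Size $H+1$ thus produces the scores $-\nu(a_i+t_k-a_j)^m$ exactly.

For size $H$, let $e_1$ be the first standard basis vector and put
$$b_i=p(a_i)+\delta P(a_i)e_1,\qquad R_k=-B_k-\delta^{-1}e_1e_1^T.$$
Then $b_i^TR_kb_j=-\delta^{-1}-P(a_i+t_k-a_j)+O(\delta)$. A small $\delta>0$ preserves each of the finitely many strict comparisons. ∎

### 3.2 Lower Bounds

The proof that (b) implies (c), given below, uses two lemmas. Write $B(t)=\{y:\nu(y)<t\}$.

**Lemma 1.** *If $d<F(\nu)$, there are unit vectors $u_0,\dots,u_d$ with $\nu(u_a+u_b)<2$ for all $a\ne b$.*

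*Proof.* The convex function $\nu$ is differentiable on a dense cone. At a point $u$ of this cone, its gradient is the only linear form $\ell\le\nu$ with $\ell(u)=\nu(u)$. If there were at most $d$ distinct gradients, their maximum would equal $\nu$ on a dense set, hence everywhere. So we can pick $d+1$ unit vectors with distinct gradients.

If $\nu(u_a+u_b)=2$, take $\ell\le\nu$ with $\ell(u_a+u_b)=2$. Then $\ell(u_a)=\ell(u_b)=1$, so $\ell$ equals both gradients and $a=b$. ∎

**Lemma 2 (rigidity).** *Let $\rho,\varepsilon>0$. For each $x\in B(\varepsilon)$, let $f_x:B(\rho+6\varepsilon)\to[0,1]$ be a function. Suppose that*

*(i) $f_x(x)=0$, and $f_x(y)>0$ whenever $\nu(y)\ge\rho$;*

*(ii) $f_x(y)\le f_x(y')$ whenever $\nu(y-x)<\nu(y'-x)$;*

*(iii) the $f_x$ and the constant $1$ span a space of dimension at most $d+1$.*

*Then $H(\nu)\le d$.*

*Proof.* We show that many $f_x$ are smooth outside a null set, and then examine a lowest-order Taylor term.

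**Step 1: Smoothness.** Fix a unit vector $e$. The function $\varphi_x(t)=f_x(x+te)$ is nondecreasing on $[0,\rho+5\varepsilon)$. Let $y\in B(\rho+4\varepsilon)$, and suppose that $t=\nu(y-x)>0$ is a continuity point of $\varphi_x$. By (ii), $f_x$ is continuous at $y$ and $f_x(y)=\varphi_x(t)$. The remaining $y$ lie on countably many spheres around $x$, which form a null set.

Let $G$ be a column vector of functions forming a basis of the space in (iii). It is bounded and almost everywhere continuous on $B(\rho+4\varepsilon)$. For $x\in B(\varepsilon)$, define
$$E(x)=\{c:\ c^TG(x+v)=c^TG(x-v)\text{ for almost all }v\in B(\rho+3\varepsilon)\}.$$
The coefficient vector of $f_x$ lies in $E(x)$.

The space $E(x)$ is the orthogonal complement of the vectors $\int G(z)\psi(z-x)\,dz$, where $\psi$ ranges over the odd functions in $C_c^\infty(B(\rho+3\varepsilon))$. Each of these vectors is smooth in $x$. Near a point where their span has maximal dimension, a fixed finite subfamily is a basis of the span. Hence the orthogonal projection $\Pi(x)$ onto $E(x)$ is smooth on some open ball.

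Take a nonzero smooth $w\ge0$ with compact support in that ball, and put $\Sigma=\int w(x)\Pi(x)\,dx$. By Fubini's theorem, for almost all $y\in\Omega:=B(\rho+2\varepsilon)$,
$$\Sigma G(y)=\int w(x)\Pi(x)G(2x-y)\,dx=2^{-r}\int_{B(\rho+4\varepsilon)}(w\Pi)\Big(\frac{y+z}2\Big)G(z)\,dz .$$
The last expression is smooth in $y$.

Let $U_1$ be an open ball on which $w>0$. If $\Sigma c=0$, then $\int w\,\|\Pi c\|_2^2=0$, so $c\perp E(x)$ for all $x\in U_1$. As $\Sigma$ is symmetric, its range contains these spaces $E(x)$. Thus, for $x\in U_1$, the function $f_x$ agrees almost everywhere on $\Omega$ with a smooth function $\tilde f_x$. The two then agree at every continuity point of $f_x$.

Let $A$ be the dense set of points of $U_1$ at which $G$ is continuous. For $x\in A$ we have:

- $\tilde f_x(x)=0$;
- $\tilde f_x>0$ almost everywhere on $\Omega\setminus B(\rho)$;
- $\tilde f_x(y)$ depends only on $\nu(y-x)$.

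The last property holds for all but countably many radii by the first paragraph, and for the others by continuity. The span $W$ of $1$ and the $\tilde f_x$, $x\in A$, has dimension $n\le d+1$.

**Step 2: Orders of vanishing.** Let $V_q(y)$ consist of the $g\in W$ whose derivatives of all orders less than $q$ vanish at $y$. In particular, $V_0(y)=W$. Each $V_q(y)$ is the kernel of a linear map that is smooth in $y$. By passing repeatedly to a ball on which such a map has maximal rank, we get an open ball $U_2\subseteq U_1$ on which $\dim V_q(y)$ is constant for each $q\le n+1$.

For these $q$ and a fixed inner product on $W$, the orthogonal projection onto $V_q(y)$ is smooth on $U_2$. So every element of $V_q(y_0)$, $y_0\in U_2$, extends to a smooth family $g_y\in V_q(y)$. Fix a coordinate $l$ and write $\dot g_y=\partial g_y/\partial y_l\in W$. Differentiating $(\partial^\gamma g_y)(y)=0$ gives
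$$(\partial^\gamma\dot g_y)(y)=-(\partial^\gamma\partial_lg_y)(y)\qquad(|\gamma|<q).\tag{1}$$
We draw two consequences.

First, let $T_q(y)$ be the space of degree-$q$ Taylor terms at $y$ of elements of $V_q(y)$. Its dimension is $\dim V_q(y)-\dim V_{q+1}(y)$. By (1), $-\dot g_y$ has the same Taylor terms as $\partial_lg_y$ up to degree $q-1$. Therefore
$$\partial_lT_q(y)\subseteq T_{q-1}(y)\qquad(1\le q\le n,\ y\in U_2).\tag{2}$$

Second, since $\dim W=n$, some $q\le n$ has $V_q=V_{q+1}$ throughout $U_2$. For this $q$, the right side of (1) is zero, so $\dot g_y\in V_q(y)$. The projection $Q(y)$ onto $V_q(y)$ thus satisfies $\dot Q=Q\dot Q$ and, by transposition, $\dot Q=\dot QQ$. Differentiating $Q^2=Q$ now gives $2\dot Q=\dot Q$. Hence $V_q(y)$ does not depend on $y\in U_2$. As $V_n\subseteq V_q=V_{q+1}\subseteq V_1$, we obtain
$$y\in U_2,\ g\in V_n(y)\implies g=0\text{ on }U_2.\tag{3}$$

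**Step 3: Some $\tilde f_x$ with $x\in A\cap U_2$ is not identically zero on $U_2$.** Suppose otherwise. Choose an open ball $U_3\subseteq U_2$ that minimizes the dimension of $W'=\operatorname{span}\{\tilde f_x:x\in A\cap U_3\}$. Every open ball inside $U_3$ then yields the same span. Let $Z$ be the interior of the common zero set of $W'$ in $\Omega$. We have $U_2\subseteq Z\subseteq B(\rho)$.

Take $x_0\in U_3$ and $y\in Z$, and put $y'=2x_0-y\in\Omega$. For $x\in A$ close to $x_0$, the point $2x-y'=y+2(x-x_0)$ lies in $Z$. Hence
$$\tilde f_x(y')=\tilde f_x(2x-y')=0.$$
These functions span $W'$. So the open set $2x_0-Z$ consists of common zeros, and is contained in $Z$. Composing the reflections in two distinct points of $U_3$ gives a nonzero translation that maps $Z$ into itself. This is impossible, since $Z$ is bounded and nonempty.

**Step 4: The polynomial.** Take $x$ as in Step 3. By (3), $\tilde f_x\notin V_n(x)$. Its lowest nonzero Taylor term $P$ at $x$ therefore has some degree $m$ with $1\le m<n$. The formula
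$$P(v)=\lim_{t\downarrow0}t^{-m}\tilde f_x(x+tv)$$
shows that $P$ is constant on the unit sphere. So $P$ is a nonzero multiple of $\nu^m$.

Now $P\in T_m(x)$, and (2) gives $\mathcal D(P)\subseteq T_0(x)\oplus\dots\oplus T_{m-1}(x)$. Consequently,
$$H(\nu)+1\le\sum_{q=0}^m\dim T_q(x)\le n\le d+1.\qquad∎$$

*Proof (of Th. 1).* Assume (b) and $d<F(\nu)$. We must show that $H(\nu)\le d$.

Use a finite set $X\subset\mathbb R^r$ as the entity embeddings. Negating the scores of the decoder gives a matrix $S_X$ of rank at most $d$ such that
$$\nu(y-x)<\nu(y'-x)\implies S_X(x,y)<S_X(x,y').$$
Take $u_0,\dots,u_d$ from Lemma 1, and let $Y_a=\{0\}\cup\{u_b:b\ne a\}$. Choose $\varepsilon>0$ with $\nu(y+u_a)\le2-10\varepsilon$ for all $a$ and all $y\in Y_a$. Put $\rho=2-8\varepsilon$.

For $x\in-u_a+B(\varepsilon)$ and $y\in-u_a+B(\rho+6\varepsilon)$, we have $\nu(y-x)<2-\varepsilon<\nu(u_a-x)$. Hence
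$$f^X_{a,x}(y)=\frac{S_X(x,y)-S_X(x,x)}{S_X(x,u_a)-S_X(x,x)}\in[0,1]$$
whenever $X$ contains $x$, $y$ and $u_a$. Define it to be $0$ otherwise.

Order the finite sets $X$ by inclusion. By Tychonoff's theorem, there is a subnet along which all these numbers converge, to limits $f_{a,x}(y)$. Fix $a$ and move the origin to $-u_a$. The limits satisfy $f_{a,x}(x)=0$ and condition (ii) of Lemma 2. They also satisfy (iii): on $X$, each $f^X_{a,x}$ is a combination of $1$ and a row of $S_X$, and vanishing minors still vanish in the limit.

It remains to obtain positivity for one value of $a$. Return to the original coordinates. Suppose that for every $a$ there is an $x_a\in-u_a+B(\varepsilon)$ with $f_{a,x_a}=0$ on $Y_a$. Then the matrices
$$\left(\frac{S_X(x_a,u_b)-S_X(x_a,0)}{S_X(x_a,u_a)-S_X(x_a,x_a)}\right)_{a,b=0}^d$$
have rank at most $d$ and converge to the identity matrix of order $d+1$, a contradiction.

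So for some $a$, every $f_{a,x}$ is positive at some $y\in Y_a$. If $\nu(y'+u_a)\ge\rho$, then $\nu(y'-x)>2-9\varepsilon>\nu(y-x)$, and hence $f_{a,x}(y')>0$. Thus (i) holds as well, and Lemma 2 gives $H(\nu)\le d$. ∎

Note that the hard instances do not rely on exact coincidences. A sufficiently small perturbation of a hard instance keeps all of its strict comparisons, so it is hard too.

**Corollary 1.** *For $r\ge2$ and the $L_p$ norm, the least size in Th. 1 is $2^r$ if $p=1$, $2r$ if $p=\infty$, and $r(p-1)+1$ if $p$ is an even integer. For every other $p$, no size suffices.*

*Proof.* For $p\in\{1,\infty\}$, count facets. For other $p$, we have $F=\infty$. If $P=\nu^m$ is a polynomial, then so is
$$P(1,t,0,\dots,0)=(1+|t|^p)^{m/p}=1+\tfrac mp|t|^p+o(|t|^p).$$
This forces $p$ to be an even integer. Since $1+t^p$ has simple roots, $p$ divides $m$.

For $1\le q<p$, the derivative $\partial_l^qP$ is nonzero, and all its exponent vectors are congruent to $-qe_l$ modulo $p$. These $r(p-1)$ derivatives and the constant $1$ are therefore independent. For $m=p$, they span $\mathcal D(P)$. ∎

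**Corollary 2.** *No fixed size of linear decoder refines the rows of all RotatE models (Sun et al. 2019) with two complex coordinates.*

*Proof.* With the identity rotation, RotatE ranks by the norm $|z_1|+|z_2|$ on $\mathbb C^2$. Its unit ball has a circular section, so $F=\infty$. It is not differentiable at $(1,0)$, so $H=\infty$. ∎

### 3.3 Preserving Ties

Subsumption also requires equal scores to stay equal. This eliminates the polytopes.

**Theorem 4.** *RESCAL of some fixed size subsumes $\nu$-TransE for all $N$ and $K$ if and only if a power of $\nu$ is a polynomial. The least such size is $H(\nu)$ or $H(\nu)+1$. If $r\ge2$ and the unit ball is a polytope, subsumption requires size at least $\lfloor N/3\rfloor$.*

*Proof.* For $r=1$, $\nu^2$ is a polynomial. By Ths. 1 and 3, only the last claim needs proof.

Choose $z$ in the relative interior of an $(r-2)$-dimensional face of the unit ball. Near $z$, we have $\nu=\max\{\ell_1,\ell_2\}$ for two independent forms with $\ell_1(z)=\ell_2(z)=1$. Choose $v_1,v_2$ with $\ell_a(v_b)=1$ if $a=b$, and $0$ otherwise.

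Let $n=\lfloor N/3\rfloor$. Use zero translations and the entities
$$x_i=-z-\delta iv_2,\qquad y_{jc}=\delta(jv_1+cv_2)\qquad(1\le i,j\le n,\ c\in\{0,1\}).$$
For small $\delta>0$, we get $\nu(y_{jc}-x_i)=1+\delta\max\{j,i+c\}$. Subject $x_i$ thus ties $y_{j0}$ with $y_{j1}$ exactly when $j>i$. For any score matrix $S$ with the same ranking, the matrix $\big(S(x_i,y_{j0})-S(x_i,y_{j1})\big)_{ij}$ is triangular with nonzero diagonal. Hence $\operatorname{rank}S\ge n$. ∎

### 3.4 An Explicit Instance

The proof of Th. 1 uses compactness and gives no bound on the number of entities. For $L_1$, an explicit construction shows that the obstruction appears at ordinary scales.

**Theorem 5.** *For $n\ge2$, there is an $L_1$-TransE model with $2n$ entities, one relation and size $5\lceil\log_2n\rceil$ whose rows are not refined by any linear decoder of size less than $n-1$.*

*Proof.* Index $n$ subjects and $n$ objects by $i,j\in\{0,\dots,n-1\}$. Call a function $|\alpha(i)-\beta(j)|$ a *term*. A sum of $r$ terms is a matrix of $L_1$ distances in $\mathbb R^r$, and nonnegative multiples of terms are terms. Put $D_q=\lfloor i/2^q\rfloor-\lfloor j/2^q\rfloor$. Then
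$$2\,((j-i)\bmod n)=2|D_0-n|+n|D_0|-n|D_0-1|-n.\tag{4}$$

We remove the negative term one bit at a time. Let $a$ and $b$ be bit $q$ of $i$ and $j$, respectively. Put $D=D_{q+1}$, $e=a-b$ and $e'=a+b-1$, so that $D_q=2D+e$. One of $e,e'$ is $0$ and the other is $\pm1$. As $D$ is an integer,
$$|D_q\pm1|+|2D-e\pm1|=2|D|+2|D\pm1|,$$
$$|D_q|+|2D-e|+|2D+e'|+|2D-e'|=6|D|+|D-1|+|D+1|.$$
Adding five terms therefore turns any nonnegative combination of $|D_q-1|,|D_q|,|D_q+1|$ into such a combination at level $q+1$. At level $L=\lceil\log_2n\rceil$ it is constant, because $D_L=0$.

Starting from $n|D_0-1|$, the first step needs only one term. So, up to an additive constant, (4) is a sum of at most $2+1+5(L-1)\le5L$ terms.

In the resulting model, subject $i$ ranks the objects in the cyclic order $i,i+1,\dots,i-1$. Let $S$ be the subject–object score matrix of a model that refines these rows. Put $\Delta_{ij}=S_{i,j-1}-S_{ij}$, with indices modulo $n$. The rows of $\Delta$ sum to zero, and its off-diagonal entries are positive. If $\Delta v=0$ and $v_i$ is a largest entry of $v$, then $\sum_j\Delta_{ij}(v_j-v_i)=0$ forces $v$ to be constant. Hence $\operatorname{rank}S\ge\operatorname{rank}\Delta=n-1$. ∎

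With as many entities as FB15K (14,951), an $L_1$ model of size 65 can thus require bilinear size at least 7,474. Every $L_2$ model of size 65 is subsumed at size 67.

## 4 Relation-Level Ensembles

Wang et al. combine models by logistic regression on linearly rescaled scores. Such an ensemble ranks each relation by a weighted sum of the scores of its members.

For a single Euclidean TransE model, squaring the distance does not change the ranking. In an ensemble, it decides whether the result is bilinear.

**Theorem 6.** *Consider the ensembles of two Euclidean TransE models of size $r\ge2$. If the members use squared distances, RESCAL of size $2r+4$ subsumes these ensembles. If they use unsquared distances, no fixed size of linear decoder refines the rows of all of them.*

*Proof.* In the first case, the proof of Th. 3 produces the scores of each member exactly at size $r+2$. Concatenate the embeddings and use weighted block-diagonal relation matrices.

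In the second case, take non-proportional positive definite quadratic forms $Q_1,Q_2$, and put $\nu=\sqrt{Q_1}+\sqrt{Q_2}$. Every $\nu$-TransE model is an ensemble of the stated kind, since each summand is Euclidean after a linear change of coordinates. The norm $\nu$ is smooth away from $0$, so $F(\nu)=\infty$.

Suppose that $\nu^m$ is a polynomial. It is even and homogeneous, so $m$ is even. Then $\nu^m=P_1+P_2\sqrt{Q_1Q_2}$ for polynomials $P_1$ and $P_2\neq0$. This makes $Q_1Q_2$ the square of a rational function. That contradicts unique factorization, because $Q_1$ and $Q_2$ are non-proportional and irreducible over $\mathbb R$. So $H(\nu)=\infty$, and Th. 1 applies. ∎

## 5 Related Work

The closest result is the bound $2r+1$ of Wang et al. (2018) for the Euclidean norm. The rank bound $r+2$ for squared Euclidean distances is classical, and Th. 3 extends that expansion. Badreddine et al. (2026) bound the size that linear decoders need for universality or for fitting a given graph. Agarwal et al. (2026) separate single-vector from multi-vector retrieval exponentially. Bilu and Linial (2005) and Zeitlin and Coupette (2025) study the dimension needed to realize arbitrary orders by distances. Our question starts from a fixed norm and asks for the exact cost of its orders. We are not aware of an earlier classification of this kind.

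Several ingredients come from elsewhere. Replacing a maximum by a sum of exponentials, and bounding rank through a dominant diagonal, are standard for tropical matrices (Develin et al. 2005). Lemma 2 is related to the Levi-Civita functional equation, which describes kernels $f(x-y)$ of finite rank (Székelyhidi 1991). Here, however, the function applied to the distance may vary arbitrarily with $x$. Gaining smoothness by averaging is a common method for functional equations (Járai 2005). Property (2), which we proved for completeness, is known from the work of Izumi (2015) on spaces of lowest-order terms. The cyclic orders in Th. 5 were used by Bogomolnaia and Laslier (2007) to bound Euclidean dimension from below. Our addition is their realization in logarithmic $L_1$ dimension.

## 6 Conclusion

We determined which norms make TransE a bilinear model of fixed size. Up to the breaking of ties, the optimal size is $\min\{F(\nu),H(\nu)\}$. RESCAL attains it, and no model with a linear output layer does better. Exact subsumption is possible precisely when a power of the norm is a polynomial.

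We leave open the gap of one in Th. 4, and the rate at which the required size grows with $N$ when no fixed size works. Our lower bounds concern complete rankings. It would be interesting to have a corresponding classification for consistency with a Boolean tensor.

## References

- Agarwal, M.; Agrawal, V.; Basu, S.; Garg, A.; and Shiragur, K. 2026. Retrieval needs multivectors: An exponential separation. arXiv:2608.21494.
- Badreddine, S.; van Krieken, E.; and Serafini, L. 2026. On the theoretical limitations of embedding-based link prediction. *ICML*. arXiv:2506.22271.
- Bilu, Y., and Linial, N. 2005. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B* 95.
- Bogomolnaia, A., and Laslier, J.-F. 2007. Euclidean preferences. *J. Math. Econom.* 43.
- Bordes, A.; Usunier, N.; García-Durán, A.; Weston, J.; and Yakhnenko, O. 2013. Translating embeddings for modeling multi-relational data. *NIPS*.
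- Develin, M.; Santos, F.; and Sturmfels, B. 2005. On the rank of a tropical matrix. In *Combinatorial and Computational Geometry*.
- Izumi, S. 2015. Spaces of polynomial functions of bounded degrees on an embedded manifold and their duals. *Ann. Polon. Math.* 113.
- Járai, A. 2005. *Regularity Properties of Functional Equations in Several Variables*. Springer.
- Nickel, M.; Tresp, V.; and Kriegel, H.-P. 2011. A three-way model for collective learning on multi-relational data. *ICML*.
- Sun, Z.; Deng, Z.-H.; Nie, J.-Y.; and Tang, J. 2019. RotatE: Knowledge graph embedding by relational rotation in complex space. *ICLR*.
- Székelyhidi, L. 1991. *Convolution Type Functional Equations on Topological Abelian Groups*. World Scientific.
- Wang, Y.; Gemulla, R.; and Li, H. 2018. On multi-relational link prediction with bilinear models. *AAAI*. arXiv:1709.04808.
- Zeitlin, J., and Coupette, C. 2025. Real preferences under arbitrary norms. arXiv:2508.09046.
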